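# Sparse Reasoning Traces Override Known Facts: Tight Limits on Data Mixing in State Tracking

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang, Zhang, Payani and Mirzasoleiman (2026) derive the optimal mixture of atomic facts and reasoning traces for a linear surrogate of a transformer. We determine how much mixing can achieve in the attention–MLP layer behind that surrogate, trained by cross-entropy with correct, frozen attention and an MLP in the kernel regime. Suppose traces cover a random fraction $p=N^{-\alpha}$ of $N^2$ facts, where $1/5\le\alpha<1/3$. Every fixed interior mixture fits both sources by time $N^{2+o(1)}$. Yet it gets almost every held transition wrong until time $N^{1-o(1)}p^{-2/\rho}$, where $\rho\approx0.302$ is an explicit constant of the ReLU kernel. This time can exceed $N^{3.2}$. An explicit world shows that the exponent is exact. In that world we also find the best constant mixture, which remains polynomially slow, and prove that training on traces first attains the optimal time $N^{2+o(1)}$.

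## 1 Introduction

Reasoning traces mention only some of the facts a model should know. The remaining facts are taught one at a time, in the hope that the model will use them inside longer computations. Huang et al. (2026) isolate this problem in **state tracking**. Their *held transitions* occur in atomic examples but in no training trace.

For a scalar linear-attention surrogate with squared loss, fixed coverage $p$ and a fixed horizon, they prove that the best atomic weight converges to
$$\frac1{2-pL+\sqrt{(pL)^2-pL+1}}\in\Big(\frac13,\frac23\Big),$$
where $L$ is the chain length. Their evidence for an MLP trained by cross-entropy is empirical. This leaves a question: **once the model has an MLP, can a well-chosen mixture compensate for low coverage?**

The surrogate reads one fact table at every position. An MLP can also learn which states tend to follow a given entity or relation *inside a trace*. Held transitions are exactly the ones this prior rules out. Atomic examples supervise only the first position, so they correct the prior there and only partly elsewhere.

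We show that this effect causes a polynomial delay. **The model recalls the held facts and attends to the right tokens, but almost always predicts the wrong state.** For $p=N^{-0.3}$ and $L=2$, our explicit world requires the following times to fit both sources and decode held transitions.

| Allocation | Time (exponent rounded) |
|---|---|
| Any fixed atomic weight in $(0,1)$ | $N^{2.99}$ |
| Best constant weight, tuned to $N$ | $N^{2.36}$ |
| Traces first, then almost only atomic data | $N^{2}$ |

**Contributions.** First, we prove a lower bound for every constant mixture, in every balanced world with a uniformly random held set. Second, we construct a world in which the bounds are attained and identify its optimal mixture. For small enough coverage, this mixture moves toward *more* atomic data as coverage falls, opposite to the surrogate's trend. Third, we prove that a two-phase schedule beats every constant mixture in this world by a polynomial factor.

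## 2 Related Work

**Reasoning data in pretraining.** We take the data model, architecture and objective from Huang et al. (2026). Their timing experiment and Akter et al. (2025) give empirical support for introducing reasoning data early. Wang et al. (2024) and Zhang and Chen (2026) observe latent composition failing while atomic recall is intact. Zhang et al. (2024) show that language models can learn co-occurrence in place of factual association. Wen et al. (2026) derive optimal data schedules in a different solvable model, where the issue is their interaction with learning-rate decay. We know of no earlier bound on the time needed to use held transitions in the layer studied here.

**Transformer and kernel theory.** Y. Huang et al. (2025) prove that gradient descent learns chain-of-thought state tracking, with attention concentrating on the current state and the next action. We grant the model this pattern. Our kernel decomposition is an instance of the conjunction-wise additivity of Lippl and Stachenfeld (2025), whose *memorization leak* and *shortcut bias* are the two ingredients of our failure. They study minimum-norm solutions, whereas our failure is a long transient.

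Slow margin growth under logistic loss is due to Soudry et al. (2018), and Nagarajan et al. (2021) show that it lets spurious features persist. We add exact exponents in the vocabulary size, optimized over mixtures and schedules. Our proof passes to a limit along an arc-length parametrization, a device used for diagonal networks by Pesme and Flammarion (2023).

## 3 Setting: state tracking with sparse traces

### 3.1 Preliminaries

**Definition 1 (Balanced world and coverage).** There are $N$ entities and $N$ relations. Each relation $r$ acts by a permutation $\pi_r$, and for any entities $e,z$ exactly one $r$ has $\pi_r(e)=z$. A set $\mathcal S$ of $pN^2$ facts $(e,r)$ is *covered*. The other $qN^2$ facts are *held*, where $q=1-p$.

**Definition 2 (Atomic and trace losses).** A query $\mathbf x=(e,r,\ell)$ asks for the target $\pi(\mathbf x)=\pi_r(e)$ at role $\ell\in[L]$. The atomic loss $\mathcal L_{\rm at}$ is the mean cross-entropy over all queries $(e,r,1)$. For the trace loss $\mathcal L_{\rm tr}$, draw a uniform chain $e_\ell=\pi_{r_\ell}(e_{\ell-1})$ whose $L$ transitions are all covered. Then take the expected average cross-entropy of its queries $(e_{\ell-1},r_\ell,\ell)$.

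**Learning objective.** For an atomic weight $\beta\in[0,1]$, the objective is
$$\mathcal L=\beta\mathcal L_{\rm at}+(1-\beta)\mathcal L_{\rm tr}=-\sum_{\mathbf x}w(\mathbf x)\log P(\pi(\mathbf x)\mid\mathbf x),$$
which defines the weights $w(\mathbf x)$. A *schedule* is a measurable function $\beta(t)$. Throughout, $L\ge2$ is fixed, $N\to\infty$, and $p=N^{-\alpha+o(1)}$ for a fixed $\alpha\in(0,1/3)$.

### 3.2 One attention–MLP layer

The layer of Huang et al. (2026) encodes tokens and positions in separate one-hot blocks. At role $\ell$, the relevant relation and entity sit at positions $\ell$ and $L+\ell$. We freeze the attention with weight $1/2$ on each, so the MLP receives the unit vector
$$\operatorname{attn}(\mathbf x)=\tfrac12(\mathbf u_r+\mathbf v_e+\mathbf p_\ell+\mathbf p_{L+\ell}).$$
Both layers of a ReLU MLP are trained in the infinite-width kernel regime (Jacot et al., 2018). The initial output is zero, and there is one logit per entity. Up to a rescaling of time, this gives the following model.

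**Definition 3 (Routed attention–MLP).** Let $\kappa(s)=\sqrt{1-s^2}+2s(\pi-\arccos s)$. The logits $F$ start at zero and satisfy
$$\dot F(\mathbf x,z)=\sum_{\mathbf x'}\kappa\big(\langle\operatorname{attn}(\mathbf x),\operatorname{attn}(\mathbf x')\rangle\big)R(\mathbf x',z),$$
where $P(\cdot\mid\mathbf x)=\operatorname{softmax}F(\mathbf x,\cdot)$ and $R(\mathbf x,z)=w(\mathbf x)\big[\mathbf 1\{z=\pi(\mathbf x)\}-P(z\mid\mathbf x)\big]$.

Write $\kappa_j=\kappa(j/4)$ and
$$\begin{aligned}a&=\kappa_1-\kappa_0\approx0.8800,& b&=\kappa_2-2\kappa_1+\kappa_0\approx0.2005,\\ \bar a&=\kappa_3-\kappa_2\approx1.3293,& \bar b&=\kappa_4-2\kappa_3+\kappa_2\approx0.6642.\end{aligned}$$
Our exponents are expressed through
$$\rho=\frac b{\bar b},\quad \phi=\frac a{\bar a},\quad g=(1-\phi)\big(\bar a+(L-1)a\big),\quad h=\bar b+(L-2)b,\quad \gamma_L=\frac{2g}{4g+h}.$$
Here $\rho\approx0.3018$, and $\gamma_L$ increases with $L$ from about $0.409$ to about $0.428$.

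**Definition 4 (Transfer time).** A time is *fitted* if $\mathcal L_{\rm at}\le1$ and $\mathcal L_{\rm tr}\le1$. The *held accuracy* is the fraction of queries with $(e,r)$ held and $\ell\ge2$ whose target is the unique largest logit. The *transfer time* $\tau[\beta]$ is the infimum of the fitted times with held accuracy at least $1/2$.

The fitting requirement matters because routing is free in this model. If $\beta\equiv1$, balance makes the logits at every role a positive multiple of $\mathbf 1\{z=\pi(\mathbf x)\}-1/N$. Held accuracy is then $1$ at every $t>0$, although the trace loss long remains large. The held errors below are therefore *caused by* the traces.

### 3.3 Lower bounds and the optimal mixture

**Theorem 1 (Every mixture is slow).** Fix $\alpha\in[1/5,1/3)$, $c\in(0,1/2)$ and $\delta>0$. Take any balanced world, and let $\mathcal S$ be uniform among sets of $pN^2$ facts. With probability $1-o(1)$, the following hold simultaneously.

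1. For every constant $\beta\in[c,1-c]$, both losses are $o(1)$ at all times $t\ge N^2\log^3N$.
2. For every schedule with values in $[c,1-c]$, held accuracy is $o(1)$ at every fitted time $t\le N^{1+2\alpha/\rho-\delta}$.
3. For every constant $\beta\in[0,1]$, possibly depending on $N$ and $\mathcal S$, held accuracy is $o(1)$ at every fitted time $t\le N^{1+\min\{2\alpha,\gamma_L\}/\rho-\delta}$.

The intuition for the exponent is as follows. At later roles, traces give a bonus of up to $\log(1/p)$ to covered successors of $e$. They give the same bonus to covered outputs of $r$, and some wrong states collect both. A held fact has margin about $\log(t/N)$ at the first role, of which only a fraction $\rho$ reaches later roles. The fact wins once $\rho\log(t/N)>2\log(1/p)$.

The next example shows that neither exponent can be raised by an argument that applies to it as well.

**Definition 5 (Paraboloid world).** Let $k\ge5$ be prime and $n=\lceil k^{1/\alpha-3}\rceil$. Entities and relations are the elements of $\mathbb F_k^3\times\mathbb Z_n$, and $\pi_r(e)=e+r$. Put $Q(f)=f_3-f_1f_2$, and cover $(e,r)$ when $Q(e-r)=0$. Thus $N=k^3n$ and $p=1/k$.

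In this world every entity and every relation occurs equally often at every position of a trace.

**Theorem 2 (Exact exponents).** Fix $c\in(0,1/2)$ and consider the paraboloid world.

1. Uniformly over schedules with values in $[c,1-c]$,
$$\tau[\beta]=\begin{cases}N^{2+o(1)},&0<\alpha\le\rho/2,\\ N^{1+2\alpha/\rho+o(1)},&1/5\le\alpha<1/3.\end{cases}$$
2. For $\alpha\in[1/5,1/3)$, the infimum of $\tau[\beta]$ over constants $\beta\in[0,1]$ is $N^{1+\min\{2\alpha,\gamma_L\}/\rho+o(1)}$.
3. For $\alpha\in(\gamma_L/2,1/3)$, every sequence of constants attaining this exponent satisfies
$$1-\beta=p\,N^{1-\gamma_L/\rho+o(1)}.$$

In the last regime the optimal atomic weight tends to $1$. It increases with chain length, as in the surrogate. Unlike in the surrogate, it also increases as coverage falls.

### 3.4 When to introduce reasoning data

**Theorem 3 (Front-loading is optimal).** Consider the paraboloid world with $\alpha\in(0,1/3)$. Fix $\delta\in(0,1/20]$ and put $t_0=N^{2+\delta}$. Use $\beta=0$ until time $t_0$, and $\beta=1-pN^{-\delta/2}$ afterwards. At time $2t_0$, both losses are $o(1)$ and, for large $N$, held accuracy is $1$. Conversely, for large $N$ no schedule has a fitted time before $N^2$.

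This schedule has average atomic weight $1/2+o(1)$. It spends the same budget as the even mixture, so the whole gain comes from the order. All proofs are in Appendix A.

## 4 Conclusion

When traces are sparse, an MLP learns their support as a prior, and this prior overrides facts the model already knows. In our example, the choice of a fixed interior weight has no effect on the exponent of the resulting delay. The best constant weight can shorten the delay but cannot remove it. Training on traces first removes it, up to an arbitrarily small exponent.

**Limitations.** Our results concern frozen attention, population gradient flow and the kernel regime. They give no lower bound for feature learning or adaptive optimizers. They also do not contradict the theorem of Huang et al. (2026), which concerns another model at fixed coverage. The lower bounds hold for random held sets, but we prove the matching upper bounds only for the paraboloid world. We do not determine the transfer time of constant mixtures for $\rho/2<\alpha<1/5$ or $\alpha\ge1/3$.

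## A Proofs of the transfer-time theorems

Lemmas 1–4 analyze a system of six scalar variables. Lemma 5 shows that the paraboloid world follows this system exactly, and Lemma 6 shows that random held sets follow it approximately.

Write $\Lambda=\log N$ and $\vartheta=2g/(2g+h)$, so that $\gamma_L=\vartheta/(1+\vartheta)$. In the lemmas, all horizons are at most $N^K$ for a fixed $K$. Implicit constants may depend on $L,\alpha,K$.

The ratio $h/g$ decreases with $L$ and lies in $(0.67,0.89)$, so $\vartheta\in(0.69,0.75)$. Together with $\rho\in(0.301,0.302)$ and $\phi\in(0.66,0.67)$, this gives
$$\phi h/g<1-\rho,\qquad \vartheta(1-\rho)>\rho,\qquad \tfrac25(1-\vartheta\rho)>\rho.\tag{1}$$

**Decomposition.** Let $G_0,G_1,G_2$ be the positive definite $L\times L$ matrices whose (diagonal, off-diagonal) entries are $(\kappa_2,\kappa_0)$, $(\bar a,a)$ and $(\bar b,b)$. The kernel between $(e,r,\ell)$ and $(e',r',\ell')$ is entry $(\ell,\ell')$ of
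$$G_0+(\mathbf 1\{e=e'\}+\mathbf 1\{r=r'\})G_1+\mathbf 1\{e=e',r=r'\}G_2.$$
Put $\Phi=\int_0^tR$, and regard the role as a vector index. Then
$$F(e,r,z)=\mathsf C(z)+\mathsf A(e,z)+\mathsf B(r,z)+\mathsf T(e,r,z),$$
$$\mathsf C=G_0\sum_{e,r}\Phi,\qquad \mathsf A=G_1\sum_r\Phi,\qquad \mathsf B=G_1\sum_e\Phi,\qquad \mathsf T=G_2\Phi.$$
Each array sums to zero over $z$. The tuple $\Theta=(\mathsf C,\mathsf A,\mathsf B,\mathsf T)$ follows the gradient flow of the convex function $\mathcal L$, in the norm with blocks $G_0^{-1},G_1^{-1},G_1^{-1},G_2^{-1}$. This norm is equivalent to the Euclidean norm.

Each pair $(e,r)$, $(e,z)$ or $(r,z)$ belongs to exactly one triple with $z=\pi_r(e)$. Let $\chi$ of the pair indicate whether that fact is covered, and put $p_1=p$, $p_0=q$.

**The reduced system.** The index $1$ denotes covered facts at the first role, $2$ denotes covered facts at later roles, and $H$ denotes held facts at the first role. Put
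$$w_H=\frac\beta{N^2},\qquad w_2=\frac{1-\beta}{LpN^2},\qquad w_1=w_H+w_2.$$
A *reduced trajectory* starts at zero and satisfies, for $i\in\{1,2,H\}$ and $\ell\in\{1,2\}$,
$$\dot x_i=w_i\varepsilon_i,\qquad \dot v_\ell=(1-\mu_\ell)\dot x_\ell,\qquad \dot y=(q/p)\mu_H\dot x_H.\tag{2}$$
Its fact strengths $T_i$ and prior strengths $A_\ell$ are
$$\begin{gathered}T_1=\bar bx_1+(L-1)bx_2,\qquad T_2=bx_1+hx_2,\qquad T_H=\bar bx_H,\\ qA_1=\bar a(v_1-y)+(L-1)av_2,\qquad qA_2=\phi qA_1+gv_2.\end{gathered}\tag{3}$$
The second line says $q(A_1,A_2,\dots,A_2)=G_1\mathbf n$, where $\mathbf n=(v_1-y,v_2,\dots,v_2)$. With $A_H=A_1$, we require the numbers $\varepsilon_i,\mu_i\in(0,1)$ to obey
$$\frac{\mu_i}{1-\mu_i}\asymp\frac{pe^{A_i}}q,\qquad \frac{\varepsilon_\ell}{1-\varepsilon_\ell}\asymp\frac{N(q+pe^{A_\ell})^2}{e^{T_\ell+2A_\ell}},\qquad \frac{\varepsilon_H}{1-\varepsilon_H}\asymp\frac{N(q+pe^{A_1})^2}{e^{T_H}}.\tag{4}$$
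The *ideal* trajectory is the one with equalities in (4).

**Lemma 1 (A priori bound).** On any initial time interval where (2)–(4) hold, all six variables are $O(\Lambda)$.

*Proof.* Let $X=x_1+x_2+x_H$. By (4), $A_\ell(1-\mu_\ell)\lesssim\Lambda$ and $-A_1\mu_H/p\lesssim1$. Hence
$$\frac d{dt}\tfrac12\mathbf n^\top G_1\mathbf n=q\big[A_1(\dot v_1-\dot y)+(L-1)A_2\dot v_2\big]\lesssim\Lambda\dot X,$$
so $\|\mathbf n\|$ and $|A_\ell|$ are $O(\sqrt{\Lambda X})$. Since $T_i\ge\bar bx_i$, we get $\frac d{dt}e^{\bar bx_i}\lesssim Ne^{O(\sqrt{\Lambda X})}$. As $X$ is nondecreasing, integration gives $X\lesssim\Lambda+\sqrt{\Lambda X}$. Thus $X=O(\Lambda)$. Finally, $v_\ell\le x_\ell$ and $y\le v_1+\|\mathbf n\|$. ∎

**Limit curves.** Call a sequence of schedules *admissible* if $-\log_N\beta(t)\to\beta_0$ and $-\log_N(1-\beta(t))\to\lambda_0$ uniformly in $t$, with limits in $[0,\infty]$. Schedules with values in $[c,1-c]$ have $\beta_0=\lambda_0=0$. Every sequence of constants has an admissible subsequence.

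The variables change by $o(1)$ during $[0,1]$, so we consider $t\ge1$. Put $u=\log_Nt-1$ and $s_\ell=x_\ell-v_\ell$. The seven coordinates
$$u,\qquad (v_1,s_1,v_2,s_2,x_H,y)/\Lambda$$
are bounded and nondecreasing. Parametrized by their sum $\sigma$, they are $1$-Lipschitz. By Arzelà–Ascoli, a subsequence converges uniformly to a *limit curve*.

On a limit curve we reuse the symbols $x_i,T_i,A_\ell,\dots$ for the limits of these quantities divided by $\Lambda$. They satisfy (3) with $q=1$. Define the atomic and trace clocks, and their maximum, by
$$U=u-\beta_0,\qquad W=u+\alpha-\lambda_0,\qquad V=\max\{U,W\}.$$
Set $m_\ell=T_\ell+2\min\{A_\ell,\alpha\}$ and $m_H=T_H-2(A_1-\alpha)_+$, and let
$$\psi_1=V-\max\{1,m_1\},\qquad \psi_2=W-\max\{1,m_2\},\qquad \psi_H=U-\max\{1,m_H\}.$$
By (2) and (4), the derivative of each rescaled coordinate with respect to $u$ is $N^{\text{exponent}+o(1)}$, uniformly along the curve:

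| Coordinate | Exponent |
|---|---|
| $v_\ell$ | $\psi_\ell-(A_\ell-\alpha)_+$ |
| $s_\ell$ | $\psi_\ell-(\alpha-A_\ell)_+$ |
| $x_H$ | $\psi_H$ |
| $y$ | $\psi_y:=\psi_H+\min\{A_1,\alpha\}$ |

The exponent $-\infty$ is allowed. A variable is *active* at a point if it is constant on no neighborhood of that point.

**Lemma 2 (Rules of motion).** On a limit curve:

1. $\psi_1,\psi_2,\psi_H,\psi_y\le0$.
2. A coordinate in the table is active only where its exponent is $0$. In particular, $x_\ell$ is active only where $\psi_\ell=0$.
3. On an interval where $m_1<1$, the difference $x_1-x_2$ is nondecreasing. It is constant if also $m_2<1$ and $W>U$.

*Proof.* Give $u$ the exponent $0$. If one coordinate has a smaller exponent than another at some point, the ratio of their speeds tends to zero nearby. All coordinates are bounded, so the first is locally constant in the limit. Thus part 2 follows from part 1.

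Let $\Psi=\max\{\psi_1,\psi_2,\psi_H,\psi_y\}$, the largest exponent in the table. It is Lipschitz and initially negative. For part 1, it suffices to show $\Psi'\le0$ almost everywhere on $\{\Psi>0\}$, where primes denote derivatives in $\sigma$.

Suppose $\Psi>0$ and $\Psi'>0$ at a point where all the finite functions above are differentiable. There $u'=0$. If $x_1$, $x_2$, $x_H$ or $y$ has positive derivative, its $\psi$ touches $\Psi$ from below, and so has derivative $\Psi'>0$.

If $x_\ell'>0$, then $\psi_\ell'>0$ and $T_\ell'\ge0$ force $A_\ell'<0$. By (3), this implies $A_1'<0$ and $y'>0$. If instead $x_1'=x_2'=0$, then $A_1'\le0$ and $x_H'+y'=1$. In both cases $A_1'\le0$, and one of $\psi_H',\psi_y'$ is positive. This is impossible, because $\psi_H$ and $\psi_y$ are nondecreasing in $A_1$ and nonincreasing in $T_H$.

For part 3, note that $m_\ell<1$ gives $\varepsilon_\ell\to1$. Also $w_1\ge w_2$ always, and $w_1/w_2\to1$ when $W>U$. ∎

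**Lemma 3 (Size of the priors).** On a limit curve:

1. $A_1,A_2\ge0$. Where $U<1$, we have $T_H=0$. Where $U\ge1$, we have $A_1=0$ and $\max\{1,T_H\}=U$.
2. $A_1\le J:=\min\{\alpha,(1-U)_+\}$ and $A_2\le\alpha$. In particular, $m_\ell=T_\ell+2A_\ell$.

*Proof.* **1. Held facts.** Where $A_1<0$, we have $\psi_y<0$, so $A_1$ cannot decrease. Hence $A_1\ge0$, and $A_2\ge0$ by (3).

Where $x_H$ is active, $\psi_H=0$. Then $\psi_y\le0$ gives $A_1=0$, so $\max\{1,T_H\}=U$ there. It follows that $T_H=0$ wherever $U<1$, and $T_H\le U$ wherever $U\ge1$. In the latter region $\psi_H\ge0$, hence $\psi_H=0$, and the same two conclusions hold. This proves part 1 and shows that
$$\psi_y=\min\{A_1,\alpha\}-(1-U)_+.\tag{5}$$

**2. Until $A_1$ reaches $J$.** Let $\sigma_1$ be the first point with $A_1=J$, or the endpoint if there is none. Before $\sigma_1$ we have $U<1$, and $y=0$ by (5). If $W\le U$, only $u$ moves.

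Suppose $W>U$. As long as $m_1,m_2<1$ and $A_2<\alpha$, Lemma 2 gives $s_1=s_2=0$ and $x_1=x_2$. Hence
$$A_1=A_2=(\bar a+(L-1)a)x_1\ge T_1=T_2.$$
This implies $m_\ell\le3\alpha<1$ and $A_2=A_1<\alpha$, so the conditions persist until $\sigma_1$. In both cases $A_1=A_2$ up to $\sigma_1$.

**3. Afterwards.** By (5), $y$ is inactive where $A_1<J$. Since $J$ is nonincreasing, $A_1\ge J$ after $\sigma_1$.

While $J=\alpha$, this gives $A_2\ge\alpha+g(v_2-v_2(\sigma_1))$. As $v_2$ is inactive where $A_2>\alpha$, it stays constant. As $v_1$ is inactive where $A_1>\alpha$, we get $A_1=\alpha$. Once $J<\alpha$, (5) gives $A_1\le J$ directly.

Thus $A_1=J$ is nonincreasing after $\sigma_1$. Then $A_2$ can increase only through $v_2$, which is inactive where $A_2>\alpha$. ∎

Lemma 2 and Lemma 3(1) also apply after a change of schedule, with time measured from the change, provided $x_H=0$ and $A_1\ge0$ at that point of the limit curve. Their proofs use nothing else about the initial state.

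**Lemma 4 (Obstruction to early transfer).** Let $\alpha\ge1/5$. Suppose a limit curve ends at a point with
$$T_H\ge1,\qquad T_2+2A_2\ge1,\qquad \rho T_H\ge2A_2.\tag{6}$$
If $\rho U<2\alpha$ there, then $1\le W<U$ and $\rho U\ge\gamma_LW$.

*Proof.* Unmarked symbols refer to the endpoint. Lemmas 2 and 3 give
$$T_H=U\ge1,\qquad A_1=0,\qquad A_2=gv_2<\alpha,\qquad T_2+2A_2\ge\max\{1,W\}.$$
Wherever $x_1$ is active, the current value of $T_1$ is at most $V$. Marking values at any earlier point by $\circ$, we therefore have
$$\bar b(x_1-x_1^\circ)\le(V-T_1^\circ)_+.\tag{7}$$

**1. The case $s_2=0$.** Here $x_2=v_2$, and (7) applied at the origin gives $T_2\le\rho V+hv_2$. If $W<1$, then $x_2$ was never active, so $T_2+2A_2\le\rho U<1$. This contradicts (6). Hence $W\ge1$, and $(h+2g)v_2\ge W-\rho V$ yields
$$\rho U\ge2A_2\ge\vartheta(W-\rho V).$$
If $W\ge U$, the right side is at least $\vartheta(1-\rho)U>\rho U$ by (1). So $W<U=V$, and rearranging gives $\rho U\ge\gamma_LW$.

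**2. The case $s_2>0$: the last saturation point.** We show that this case is impossible. Let $\circ$ mark the first point at which $s_2$ attains its final value. Since $s_2$ is active there,
$$A_2^\circ=\alpha,\qquad W^\circ=\max\{1,T_2^\circ+2\alpha\}.$$
Put $D=\alpha-A_2>0$. By (3),
$$g(x_2-x_2^\circ)=g(v_2-v_2^\circ)=\phi A_1^\circ-D.\tag{8}$$
Hence $A_1^\circ>0$, and Lemma 3 gives $U^\circ\le1-A_1^\circ<W^\circ$. The two clocks differ by a constant, so $V=W$ throughout, and
$$W-T_2^\circ\ge W-W^\circ+2\alpha\ge U-1+A_1^\circ+2\alpha.\tag{9}$$

We also have $T_1^\circ\ge T_2^\circ$. If $m_1<1$ everywhere up to the marked point, this follows from Lemma 2(3) and $T_1-T_2=(\bar b-b)(x_1-x_2)$. Otherwise $m_1\ge W^\circ$ somewhere up to that point: this is immediate if $W^\circ=1$, and follows from $\psi_1^\circ\le0$ if $W^\circ>1$. Then $T_1^\circ\ge W^\circ-2\alpha\ge T_2^\circ$.

**3. The prior stays large.** By (7) and (8),
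$$W\le T_2+2A_2\le T_2^\circ+\rho(W-T_2^\circ)+\frac hg(\phi A_1^\circ-D)+2\alpha-2D.$$
Rearranging and using (9),
$$\Big(2+\frac hg\Big)D\le2\rho\alpha-(1-\rho)(U-1)+\Big(\frac{\phi h}g-(1-\rho)\Big)A_1^\circ.$$
The last term is negative by (1). The other two inequalities in (1) now give
$$2A_2\ge2\alpha(1-\vartheta\rho)+\vartheta(1-\rho)(U-1)>\rho U,$$
which contradicts (6). ∎

**Lemma 5 (Exact reduction).** In the paraboloid world, every schedule produces a reduced trajectory in which $\varepsilon_i$ is the probability assigned to wrong states on a query of type $i$. On a held query at a later role, the target's margin against a wrong state $z$ is
$$\rho T_H-\big(\chi(e,z)+\chi(r,z)\big)A_2+o(1),$$
and some wrong state has $\chi(e,z)=\chi(r,z)=1$.

*Proof.* **1. Counting.** For a triple $(e,r,z)$, put $d=z-e-r$. The pairs $(e,z)$, $(e,r)$ and $(r,z)$ are covered exactly when $Q$ vanishes at $e-r-d$, $e-r$ and $e-r+d$, respectively.

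Fix one pair, and let $f$ be its point. As the third entry varies, $d$ ranges over the group. The other two points are $f+jd$ and $f+j'd$, for distinct nonzero $j,j'\in\mathbb F_k$. We have
$$Q(f+jd)=Q(f)+j(d_3-f_1d_2-f_2d_1)-j^2d_1d_2.$$
Each of the two values vanishes for $N/k$ choices of $d$. Both vanish exactly when $jj'd_1d_2=-Q(f)$ and $d_3$ takes one value determined by $d_1,d_2$. This gives $n(2k-1)$ choices if $Q(f)=0$, and $n(k-1)$ otherwise.

Thus the number of completions with $d\ne0$ whose other two indicators are $(i,i')$ is $\asymp Np_ip_{i'}$. This number depends only on $i+i'$ and the indicator of the fixed pair. Every entity is the source and the target of exactly $pN$ covered facts. Each transition of a trace is therefore uniform on $\mathcal S$, and the query weights are $w_1,w_2,w_H$.

**2. An invariant subspace.** Consider arrays $\Phi$ that sum to zero over $z$ and depend only on
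$$\min\{\ell,2\},\qquad \chi(e,r),\qquad \chi(e,z)+\chi(r,z),\qquad \mathbf 1\{d=0\}.$$
By step 1, $\sum_r\Phi$ is a function of $\chi(e,z)$, and $\sum_e\Phi$ is the same function of $\chi(r,z)$. Because it sums to zero over $z$, this function has the form $\mathbf n(\chi-p)/q$. Consequently $\mathsf C=0$, and $\mathsf A_\ell$ and $\mathsf B_\ell$ both equal $A_\ell(\chi-p)$. Hence $R$ lies in the same subspace, and the flow stays there.

**3. The equations.** Let $x_i$ be the value of $\Phi$ at the target. Let $\mu_i$ be the share of the error probability placed on states with $\chi(e,z)=1$. Summing $R$ over these states gives $(1-\mu_\ell)\dot x_\ell$ for a covered query and $-\mu_H\dot x_H$ for a held query at the first role. Summing over $r$ and dividing by $pN$ gives $\dot{\mathbf n}$. This proves (2) and (3).

For each query, the non-target entries of $\Phi$ are nonpositive and sum to minus the target entry. They are constant on classes of size $\gtrsim p^2N$. They are therefore $o(1)$ as long as all $x_i\le\Lambda^2$. On that interval, step 1 gives (4), and Lemma 1 shows that the interval covers the whole horizon. Finally, a held target has $\mathsf T_\ell=bx_H=\rho T_H$ for $\ell\ge2$, which gives the margin. ∎

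**Regular sets.** Put $\eta=\Lambda/(p\sqrt N)$. Call $\mathcal S$ *regular* if the following hold.

- **(Q1)** For every pair $(e,r)$, $(e,z)$ or $(r,z)$ and all $i,i'\in\{0,1\}$, there are $(1+O(\eta))Np_ip_{i'}$ completions with $z\ne\pi_r(e)$ whose other two indicators are $(i,i')$.
- **(Q2)** For $z\ne z'$, there are $(1+O(\eta))p^2N$ entities $e$ with $\chi(e,z)=\chi(e,z')=1$. The same holds for relations.
- **(Q3)** Every entity is the source, and the target, of $(1+O(\eta\sqrt p))pN$ covered facts.

If facts are covered independently with probability $p$, balance makes each count binomial. By Chernoff's bound, each estimate fails with probability $e^{-\Omega(\Lambda^2)}$. Conditioning on the modal value $|\mathcal S|=pN^2$ multiplies probabilities by at most $N^2+1$. By a union bound, a uniform $\mathcal S$ is regular with probability $1-o(1)$.

**Lemma 6 (Approximate reduction).** Take balanced worlds with regular sets, and admissible schedules whose ideal trajectories converge to a limit curve. Suppose the final times are fitted for the true flow and have held accuracy bounded away from zero. Then the endpoint satisfies (6).

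*Proof.* Within this proof the variables are not divided by $\Lambda$. For $\ell>2$, we set $A_\ell=A_2$ and $x_\ell=x_2$.

**1. A reference path.** Define $\widetilde\Theta$ by $\widetilde{\mathsf C}=0$ and
$$\widetilde{\mathsf A}_\ell(e,z)=A_\ell(\chi(e,z)-p),\qquad \widetilde{\mathsf B}_\ell(r,z)=A_\ell(\chi(r,z)-p).$$
Let $\widetilde{\mathsf T}$ vanish off the target. At the target, let it be $G_2(x_1,\dots,x_L)$ for covered facts and $G_2(x_H,0,\dots,0)$ for held facts.

Set $\nu(\mathbf x)=\dot x_i$ for queries of type $i$, and $\nu(\mathbf x)=0$ for held queries at later roles. Let $\xi_\ell$ be the mean of $\nu$ at role $\ell$, and put $\xi=\dot x_1+\dot x_2+\dot x_H+\dot y$. Lemma 1 gives $\int\xi=O(\Lambda)$.

By (Q3), each covered fact occurs at role $\ell$ in $(1+O(\eta\sqrt p))(pN)^{L-1}$ covered chains. The query weights are therefore $(1+O(\eta\sqrt p))w_i$. By (Q1), the value of $R$ at $\widetilde\Theta$ is $(1+O(\eta))\nu(\mathbf x)$ at the target. Elsewhere it is the negative of
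$$w(\mathbf x)\widetilde P(z\mid\mathbf x)=(1+O(\eta))\,\nu(\mathbf x)\,\frac{e^{A_\ell(\chi(e,z)+\chi(r,z))}}{N(q+pe^{A_\ell})^2}.\tag{10}$$
Lemma 3 gives $-o(\Lambda)\le A_\ell\le(\alpha+o(1))\Lambda$ uniformly in time. Hence (10) is at least $\omega\nu(\mathbf x)/N$, for some $\omega=N^{-o(1)}$.

**2. Residuals.** We compare the velocity of $\widetilde\Theta$ with $-\nabla\mathcal L(\widetilde\Theta)$, block by block.

In the $\mathsf T$ block, each target entry has error $O(\eta\xi)$. The non-target entries of one query have total magnitude $O(\xi)$, and each is $O(\xi/(p^2N))$. Their squared norm is thus $O(\eta^2\xi^2)$. The residual of this block has norm $O(\eta N\xi)$.

For the $\mathsf A$ block, fix $(e,z)$. Let $\mathbf x$ be the query at role $\ell$ with source $e$ and target $z$. By (Q1),
$$\sum_r\widetilde R_\ell=(1+O(\eta))\,\nu(\mathbf x)-(1+O(\eta))\frac{\xi_\ell e^{A_\ell\chi(e,z)}}{q+pe^{A_\ell}}.\tag{11}$$
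By (2), both main terms are $O(\xi)$, and their difference is $\dot{\mathbf n}_\ell(\chi(e,z)-p)/q$. This residual also has norm $O(\eta N\xi)$. The $\mathsf B$ block is identical.

For the $\mathsf C$ block, sum (11) over $e$. By (Q3), both terms become $(1+O(\eta))N\xi_\ell$. Each entry of $\sum_{e,r}\widetilde R_\ell$ is therefore $O(\eta N\xi_\ell)$.

Put $\Delta=\Theta-\widetilde\Theta$ and $\zeta=\log(P/\widetilde P)$. Then $\zeta(\mathbf x,z)=\Delta F(\mathbf x,z)-c_{\mathbf x}$ for a normalizing constant $c_{\mathbf x}$. Define
$$\mathcal D=\langle\nabla\mathcal L(\Theta)-\nabla\mathcal L(\widetilde\Theta),\Delta\rangle=\sum_{\mathbf x,z}w\widetilde P\,(e^\zeta-1)\zeta,$$
a sum of nonnegative terms. The residual bounds give
$$\frac d{dt}\tfrac12\|\Delta\|^2\le-\mathcal D+O(\eta N\xi)\|\Delta\|+O(\eta N)\sum_\ell\xi_\ell\|\mathsf C_\ell\|_1.\tag{12}$$

**3. Absorbing the last term.** Since $\mathsf C_\ell$ sums to zero, every query $\mathbf x$ at role $\ell$ satisfies
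$$\|\mathsf C_\ell\|_1\le2|\mathsf C_\ell(\pi(\mathbf x))|+2\sum_{z\ne\pi(\mathbf x)}|\mathsf C_\ell(z)-c_{\mathbf x}|.$$
Multiply by $\nu(\mathbf x)$ and sum over these queries. The left side becomes $N^2\xi_\ell\|\mathsf C_\ell\|_1$. By (Q3), the first term on the right contributes only $O(N\xi_\ell\|\mathsf C_\ell\|_1)$. The last term of (12) is therefore at most
$$O(\eta/N)\sum_{\mathbf x}\nu(\mathbf x)\sum_{z\ne\pi(\mathbf x)}\big(|\zeta|+|\Delta\mathsf A|+|\Delta\mathsf B|+|\Delta\mathsf T|\big).$$
By Cauchy–Schwarz, the last three summands contribute $O(\eta N\xi)\|\Delta\|$.

For the first summand, use $(e^\zeta-1)\zeta\ge\frac12\min\{\zeta^2,|\zeta|\}$. It implies $s|\zeta|\le(e^\zeta-1)\zeta+s^2$ for $0<s\le1/2$. Take $s$ to be a large constant multiple of $\eta/\omega$. The lower bound on (10) then bounds this contribution by $\mathcal D+\eta^2N^{2+o(1)}\xi$.

Integrating (12) and using $\int\xi=O(\Lambda)$ gives
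$$\sup_t\|\Delta\|\le\eta N^{1+o(1)}=o(\sqrt p\,N),\tag{13}$$
where the last step uses $\alpha<1/3$.

**4. Consequences of fitting.** The logits sum to zero, so Jensen's inequality bounds the loss of a query below by $\Lambda-F(\mathbf x,\pi(\mathbf x))$. Average this over atomic queries, and separately over trace queries at role $2$.

By (13), the deviations $\Delta\mathsf A,\Delta\mathsf B,\Delta\mathsf T$ contribute $o(1)$ to each average. Each target has probability $(1+O(\eta\sqrt p))/N$ and $\mathsf C_\ell$ sums to zero. Its contribution is therefore $O(\eta\sqrt p\,\|\Delta\|/\sqrt N)=o(1)$. Thus
$$\mathcal L_{\rm at}\ge\Lambda-T_H-o(1),\qquad L\mathcal L_{\rm tr}\ge\Lambda-T_2-2A_2-o(1).$$
These give the first two inequalities of (6).

**5. Consequences of accuracy.** Suppose the third inequality fails, so that $2A_2-\rho T_H\to\infty$. Fix $\ell\ge2$ and $\epsilon\in(0,1)$. Let $Z$ consist of the $\lceil\epsilon N\rceil$ states with the largest values of $\mathsf C_\ell$, and put
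$$Z(e,r)=\{z\in Z:\chi(e,z)=\chi(r,z)=1\}.$$
For a uniform fact $(e,r)$, (Q3) shows that $|Z(e,r)|$ has mean $(1+o(1))p^2|Z|$. By (Q2), its second moment is $(1+o(1))p^4|Z|^2$. Chebyshev's inequality gives $|Z(e,r)|\ge\epsilon p^2N/2$ for all but $o(N^2)$ facts. Also, by (Q3) and (13),
$$\sum_{e,r}\sum_{z\in Z(e,r)}\big(|\Delta\mathsf A|^2+|\Delta\mathsf B|^2+|\Delta\mathsf T|^2\big)\lesssim pN\|\Delta\|^2=o(p^2N^3).$$
So all but $o(N^2)$ facts have some $z\in Z(e,r)$ at which the three deviations are at most $1$ in magnitude. By (13), the same bound holds at the target for all but $o(N^2)$ facts.

For each remaining held fact whose target lies outside $Z$,
$$F(\mathbf x,z)-F(\mathbf x,\pi(\mathbf x))\ge2A_2-\rho T_H-6>0.$$
Only $N|Z|$ facts have their target in $Z$, so held accuracy is at most $\epsilon+o(1)$. Since $\epsilon$ is arbitrary, this contradicts the hypothesis. ∎

**Proof of Theorem 1.** For part 1, let $\Theta^*$ have $\mathsf T_\ell=2\Lambda\,\mathbf 1\{z=\pi_r(e)\}$ and all other blocks zero. Convexity gives $\frac d{dt}\frac12\|\Theta-\Theta^*\|^2\le\mathcal L(\Theta^*)-\mathcal L(\Theta)$. For constant $\beta$ the loss is nonincreasing, so
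$$\mathcal L(\Theta_t)\le\mathcal L(\Theta^*)+\frac{\|\Theta^*\|^2}{2t}\le\frac1N+O\Big(\frac{N^2\Lambda^2}t\Big).$$
Each source loss is at most $\mathcal L/c$.

We prove parts 2 and 3 uniformly over regular sets. If either fails, there is a sequence of counterexamples with held accuracy bounded away from zero. Pass to an admissible subsequence with a limit curve. (If the final times are below $1$, take the single initial point as the curve.)

Lemma 6 gives (6), and the bound on the horizon gives $\rho U\le\rho u<2\alpha$. Lemma 4 then gives $W<U$ and $\rho U\ge\gamma_L$. In part 2 this contradicts $W=U+\alpha$. In part 3 it contradicts $\rho u<\gamma_L$. ∎

**Proof of Theorem 2.** **1. Lower bounds.** By Lemma 5 and (4), at a fitted time both $T_H$ and $T_2+2A_2$ are at least $\Lambda-O(1)$, before rescaling. Since $T_H\le\bar bt/N^2$, every schedule needs $t\gtrsim N^2\Lambda$.

If held accuracy is also positive, the margin formula shows that every limit endpoint satisfies (6). The remaining lower bounds follow from Lemma 4 exactly as in Theorem 1.

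In part 3, the same lemma gives
$$\gamma_L\ge\rho u\ge\rho U\ge\gamma_LW\ge\gamma_L.$$
Every subsequential limit therefore has $W=1$ and $u=\gamma_L/\rho$. Hence $\lambda_0=\alpha+\gamma_L/\rho-1$, as claimed.

**2. A criterion for success.** It suffices to show that every limit curve ends with
$$U>1,\qquad W>1,\qquad \rho U>2A_2.\tag{14}$$
Indeed, Lemma 2 then gives $m_1,m_2,m_H>1$, so both losses tend to zero. Lemma 3 gives $T_H=U$ and $A_2\ge0$. By Lemma 5, held accuracy is then $1$ for large $N$.

**3. Interior schedules.** Stop at any fixed $u>\max\{1,2\alpha/\rho\}$. Then $U=u$, $W=u+\alpha$ and $A_2\le\alpha$, so (14) holds.

**4. The best constant.** Fix $u_*>\gamma_L/\rho>1$ and a small $\epsilon\in(0,u_*-1)$. Take $1-\beta=N^{1+\epsilon-u_*-\alpha}$ and stop at $u=u_*$. At the endpoint, $U=u_*$ and $W=1+\epsilon$.

At the first point with $W=1$, we have $x_2=0$ and $U=u_*-\epsilon>1$. Thus $A_1=0$ from then on, and $\bar bx_1\ge u_*-\epsilon$ by Lemma 2. If $v_2$ is ever active, then $T_2+2A_2\le1+\epsilon$ at its last active point. Since $x_2\ge v_2$, this gives
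$$(h+2g)v_2\le1+\epsilon-\rho(u_*-\epsilon).$$
In all cases the endpoint has $2A_2\le\vartheta(1-\rho u_*+2\epsilon)_+$. For small $\epsilon$ this is less than $\rho u_*$, because $\rho u_*>\vartheta/(1+\vartheta)$. So (14) holds. Together with step 3, this proves the upper bounds. ∎

**Proof of Theorem 3.** The lower bound was proved in step 1 above. For the upper bound, take a limit curve for each phase along a common subsequence.

**1. Traces only.** When $\beta=0$, all roles are symmetric. Hence $x_1=x_2$, $v_1=v_2$ and $x_H=y=0$. The phase ends with $W=1+\delta+\alpha$. Lemmas 2 and 3 give $0\le A_1=A_2\le\alpha$ and $T_1=T_2\ge1-\alpha$. At the switch, therefore,
$$gv_2\le(1-\phi)\alpha,\qquad T_2-\rho T_1\ge(1-\rho)(1-\alpha).$$
The second inequality persists, because $T_2-\rho T_1=(1-\rho)(\bar b+(L-1)b)x_2$ is nondecreasing.

**2. Almost only atomic data.** Measure time from the switch. Now $W=U-\delta/2$, and the phase ends with $U=1+\delta$.

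Wherever $v_2$ is active, we have $A_2\le\alpha$ and $W=\max\{1,T_2+2A_2\}$. There $U>1$, so $A_1=0$ and $T_1>1$. Step 1 then gives $T_2\ge1-(1-\rho)\alpha$, and hence
$$2gv_2=2A_2\le(1-\rho)\alpha+\delta/2.$$
At the endpoint $A_1=0$, so
$$2A_2=2gv_2\le\max\big\{2(1-\phi)\alpha,\ (1-\rho)\alpha+\delta/2\big\}<0.7\alpha+\delta<\rho.$$
Thus (14) holds. ∎
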